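\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,thmtools,thm-restate,enumitem}
\usepackage[hypertexnames=false]{hyperref}
\setlist{noitemsep,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\logstar}{\log^{*}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\alg}{\noindent\textbf{Algorithm:} }

\begin{document}

\begin{flushleft}
{\huge\bf Deterministic Distributed Ruling Sets of Claw-Free Graphs and
Line Graphs of Hypergraphs\par}
\end{flushleft}
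\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\paragraph{Abstract.}
A $\beta$-ruling set of a graph is an independent set that has a member within
distance $\beta$ of every node. Kuhn, Maus and Weidner showed that $2$-ruling
sets of line graphs can be computed deterministically in $O(\logstar n)$ rounds
of the \congest model. We obtain the same domination and the same runtime in
\emph{all claw-free graphs}, with no additional input.

We also determine the best possible form of their theorem for hypergraphs. For
every fixed rank $r\geq2$, an $r$-ruling set of the line graph can be computed in
$O(\logstar n)$ rounds, while an $(r-1)$-ruling set needs
$\Omega(\log n/\log\log n)$ rounds deterministically and
$\Omega(\log\log n/\log\log\log n)$ rounds with randomization, even with unbounded
messages. The upper bound extends to graphs that come with a clique edge cover of
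diversity $\D$, where it lowers the domination achievable in $O(\D+\logstar n)$
rounds from $\D+4$ to $\D$. Without a cover, we compute $\theta$-ruling sets of
graphs with neighborhood independence $\theta$ and maximum degree $\Delta$ in
$O(\theta^2\log\Delta+\logstar n)$ deterministic \congest rounds.
\clearpage

\section{Introduction, Motivation \& Related Work}

We study how small the domination of a ruling set can be made in $O(\logstar n)$
rounds when no node has many pairwise non-adjacent neighbors.

\paragraph{The Models.}
The network is a graph $G=(V,E)$ with $n$ nodes and maximum degree at most
$\Delta$. Nodes have distinct IDs from $\{0,\dots,q-1\}$, where $q=n^{O(1)}$, and
exchange messages with their neighbors in synchronous rounds. Messages have
$O(\log n)$ bits in the \congest model and arbitrary size in the \local model.
The nodes know $n$, $q$, $\Delta$ and the numerical parameters of the statement at
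hand. We write $\log x$ for $\max\{1,\log_2x\}$ and $\log^{(k)}$ for its $k$-fold
iterate.

\paragraph{Ruling Sets and Graph Classes.}
A set $S$ \emph{$\beta$-dominates} a set $A$ if every node of $A$ is within
distance $\beta$ of $S$ in $G$. For $\beta=1$ we say that $S$ \emph{dominates}
$A$. A \emph{$\beta$-ruling set} is an independent set that $\beta$-dominates $V$.
A \emph{$\beta$-ruling edge set} of a hypergraph is a $\beta$-ruling set of its
line graph, in which two hyperedges are adjacent if they intersect.

A \emph{clique edge cover} of $G$ is a family of cliques that covers all nodes and
edges. It has \emph{diversity} $\D$ if no node lies in more than $\D$ of the
cliques \cite{BEM17,KMW18}. The cover is \emph{given} if each node knows the
members of its cliques. The line graph of a hypergraph of rank $r$ (the maximum
size of a hyperedge) has a cover of diversity $r$, with one clique per vertex.

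The \emph{neighborhood independence} of $G$ is the largest number of pairwise
non-adjacent neighbors of a node. It is at most the diversity of any cover. Graphs
of neighborhood independence at most two are called \emph{claw-free}. They include
all line graphs of graphs, but also graphs that have no cover of bounded
diversity, such as the complements of perfect matchings.

\paragraph{The Relevance of the Domination Parameter.}
Ruling sets go back to the network decomposition algorithm of \cite{AGLP89}. They
serve as a cheaper substitute for a maximal independent set (MIS), which is the
case $\beta=1$. A single additional hop can change the complexity completely. In
line graphs, an MIS is a maximal matching and needs $\Omega(\log n/\log\log n)$
deterministic rounds \cite{BBH21}. In contrast, the main theorem of Kuhn, Maus and
Weidner \cite{KMW18} provides $2$-ruling edge sets in $O(\logstar n)$ rounds. We
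ask which property of line graphs causes this drop, and where the drop occurs for
hypergraphs.

\paragraph{Previous Work on Distributed Ruling Set Algorithms.}
The closest work is \cite{KMW18}. Besides the theorem above, it computes
$(\D+4)$-ruling sets in $O(\D+\logstar n)$ rounds from a given cover of diversity
$\D$. In both algorithms the cliques of the cover propose nodes, so both depend on
the cover. Schneider and Wattenhofer \cite{SW10} compute an MIS in $O(\logstar n)$
rounds in graphs of bounded growth, where independent sets are small in all balls
of constant radius. Line graphs already violate this condition at radius two.

Given a proper $C$-coloring, a $\beta$-ruling set can be found in
$O(\beta C^{1/\beta})$ rounds \cite{SEW13,KMW18}. For fixed $\beta\geq2$, Maus
\cite{Mau21} derives the bound $O(\Delta^{2/(\beta+2)}+\logstar n)$ for general
graphs. For constant neighborhood independence and any constant $\varepsilon>0$,
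Barenboim and Elkin \cite{BE11} compute an $O(\Delta)$-coloring in
$O(\Delta^{\varepsilon}+\logstar n)$ rounds. For fixed $\beta$ this yields
$\beta$-ruling sets of such graphs in
\begin{equation}\label{eq:old}
  O(\Delta^{1/\beta}+\logstar n)
\end{equation}
rounds. For $2$-ruling sets of claw-free graphs we know of no earlier bound that
beats those for general graphs. These include $O(\sqrt\Delta+\logstar n)$ and, in
the \local model, $\widetilde O(\log^{5/3}n)$ deterministic rounds \cite{GG24} and
$O(\sqrt{\log\Delta})+\mathrm{poly}(\log\log n)$ randomized rounds. See
\cite{BLMU26} for the last bound and for a recent overview.

On the lower bound side, ruling sets of constant domination need
$\Omega(\logstar n)$ rounds on rings \cite{Lin92}. For fixed $\beta$,
deterministic algorithms need $\Omega(\min\{\Delta^{1/\beta},\log_\Delta n\})$
rounds \cite{BBO22,BBKO22}. That bound is proved on trees, whose neighborhood
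independence equals their maximum degree. For line graphs of hypergraphs, strong
lower bounds are known for $\beta=1$ \cite{BBH21,BBKO23}. For fixed rank and
$\beta\geq2$ we are not aware of any bound beyond $\Omega(\logstar n)$.

\paragraph{Contributions.}
Our first result is that the absence of claws suffices for the guarantee of
\cite{KMW18}.

\begin{restatable}{theorem}{thmClaw}\label{thm:claw}
A $2$-ruling set of a claw-free graph can be computed deterministically in
$O(\logstar n)$ rounds in the \congest model.
\end{restatable}

The runtime is optimal by \cite{Lin92}, and the domination is optimal for this
runtime by \cite{BBH21}. Since no cliques are available, we order the nodes and
measure progress by the number of independent \emph{lower} neighbors of a node.
Our proposal rules ensure that the proposer of a node $u$ is adjacent to none of
the surviving lower neighbors of $u$, which decreases this number by one.

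The next three statements show that the right generalization of the number two is
the rank.

\begin{restatable}{theorem}{thmDiv}\label{thm:div}
Given a clique edge cover of diversity $\D$, a $\D$-ruling set can be computed
deterministically in $O(\D+\logstar n)$ rounds in the \congest model.
\end{restatable}

\begin{restatable}{corollary}{corHyper}\label{cor:hyper}
For every fixed $r$, an $r$-ruling edge set of a hypergraph of rank at most $r$
can be computed deterministically in $O(\logstar n)$ \congest rounds. The network
may be the vertex--hyperedge incidence graph, or the line graph with each
hyperedge knowing its vertices.
\end{restatable}

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
Fix $\beta\geq1$, and consider the graphs with $n$ nodes and maximum degree at
most $\Delta$ that are line graphs of $(\beta+1)$-uniform hypergraphs. Even if the
cover by vertices is given, computing $\beta$-ruling sets of these graphs in the
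\local model requires
\[
\Omega\big(\min\{\Delta^{1/\beta},\log_\Delta n\}\big)
\quad\text{and}\quad
\Omega\big(\min\{\Delta^{1/\beta},\log_\Delta\log n\}\big)
\]
rounds for deterministic algorithms and for randomized algorithms with failure
probability at most $1/n$, respectively. In terms of $n$ alone, the bounds are
$\Omega(\log n/\log\log n)$ and $\Omega(\log\log n/\log\log\log n)$.
\end{restatable}

Thus, for fixed $r\geq2$ and $\beta\geq1$, \emph{$\beta$-ruling edge sets of
hypergraphs of rank at most $r$ can be computed in $O(\logstar n)$ rounds if and
only if $\beta\geq r$}. The main theorem of \cite{KMW18} is the case $\beta=r=2$.
For $\beta<r$, the dependence on $\Delta$ in \eqref{eq:old} is optimal.

Theorem~\ref{thm:lower} also applies to graphs of neighborhood independence at
most $\theta$ whenever $\beta<\theta$. At $\beta=\theta$ we improve the dependence
on $\Delta$ in \eqref{eq:old} exponentially, again without a cover.

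\begin{restatable}{theorem}{thmTheta}\label{thm:theta}
In graphs of neighborhood independence at most $\theta$, a $\theta$-ruling set can
be computed deterministically in $O(\theta^2\log\Delta+\logstar n)$ \congest
rounds. For fixed $\theta$ and every $1\leq k\leq\logstar\Delta$, a
$k\theta$-ruling set can be computed deterministically in
$O(\log^{(k)}\Delta+\logstar n)$ \congest rounds.
\end{restatable}

We leave open whether constant domination is possible in $O(\logstar n)$ rounds
for all graphs of fixed neighborhood independence $\theta\geq3$.

\paragraph{Outline.}
Section~\ref{sec:claw} proves Theorems~\ref{thm:claw} and~\ref{thm:theta}.
Section~\ref{sec:div} treats graphs with a given cover, and
Section~\ref{sec:lower} contains the lower bound.

\section{Ruling Sets of Claw-Free Graphs}\label{sec:claw}

Throughout this section $G$ has neighborhood independence at most $\theta\geq1$.
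Section~\ref{sec:proposal} develops the tools for general $\theta$.
Section~\ref{sec:two} applies them to claw-free graphs, and
Section~\ref{sec:theta} to larger $\theta$. The only earlier algorithm that we use
as a black box is Linial's, in its oriented form.

\begin{lemma}[\cite{Lin92}]\label{lem:linial}
The nodes of a loopless digraph with out-degree at most $d\geq1$ can be colored
with $O(d^2)$ colors in $O(\logstar n)$ deterministic rounds such that the ends of
each arc get different colors. In each round a node only needs the current
$O(\log n)$-bit colors of its out-neighbors.
\end{lemma}

\subsection{Proposal Technique without Cliques}\label{sec:proposal}

Let $A\subseteq V$, and let $c$ be a proper coloring of $G[A]$ by non-negative
integers of $O(\log n)$ bits. Subsets of $A$ inherit this coloring.

\begin{definition}[Width]
A \emph{lower neighbor in $A$} of a node $v\in A$ is a neighbor $u\in A$ with
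$c(u)<c(v)$. We let $\wid(A)$ be the maximum size of an independent set that
consists of lower neighbors in $A$ of a single node of $A$, with
$\wid(\emptyset)=0$.
\end{definition}

This is the inductive independence number (see \cite{YB12}) for the order given by
$c$. A set has width zero exactly if it is independent.

For $v\in A$, let $p_A(v)$ be the node of smallest color among $v$ and its
neighbors in $A$. Here and below, ties are broken by ID. We call $v$ a
\emph{minimum of $A$} if $p_A(v)=v$, that is, if it has no lower neighbor in $A$.
The minima form an independent set.

\begin{lemma}\label{lem:first}
The set $S=\{p_A(w)\mid w\in A\}$ can be computed in two rounds, dominates $A$,
and has width at most $\theta-1$.
\end{lemma}
\begin{proof}
Only the width needs an argument. Let $u=p_A(w)$, and let $I$ be an independent
set of lower neighbors of $u$ in $A$. If $w=u$, then $I$ is empty. Otherwise $w$
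is a neighbor of $u$, and neither $w$ nor any of its neighbors in $A$ has a color
below $c(u)$. So $I\cup\{w\}$ is an independent set of $|I|+1$ neighbors of $u$,
and $|I|\leq\theta-1$.
\end{proof}

To decrease the width further, the proposer of $u$ must itself be a lower neighbor
of $u$. We enforce this with thresholds that separate proposers from candidates.

\begin{definition}[Threshold Labeling]
A \emph{threshold labeling of $A$ with $B$ labels} assigns a label
$\lambda(v)\in\{1,\dots,B\}$ and an integer threshold $\tau(v)$ to each $v\in A$
that is not a minimum, such that
\begin{itemize}
\item[(T1)] $c(p_A(v))<\tau(v)\leq c(v)$, and
\item[(T2)] adjacent nodes with equal labels have equal thresholds.
\end{itemize}
\end{definition}

The next construction is the bit comparison of Cole and Vishkin \cite{CV86},
applied to the smallest neighbor. This use of it, and the common-prefix property
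behind (T2), are due to Schneider and Wattenhofer \cite{SW10}.

\begin{lemma}\label{lem:bits}
If the colors have $L$ bits, a threshold labeling of $A$ with $L$ labels can be
computed in one round.
\end{lemma}
\begin{proof}
Number the bits so that bit $i$ has value $2^{i-1}$. Let $i=\lambda(v)$ be the
highest bit in which $c(v)$ and $c(p_A(v))$ differ, and obtain $\tau(v)$ from
$c(v)$ by clearing all bits below $i$. Then $\tau(v)$ is an odd multiple of
$2^{i-1}$ and
\[
\tau(v)-2^{i-1}\leq c(p_A(v))<\tau(v)\leq c(v)<\tau(v)+2^{i-1}.
\]
This gives (T1). Suppose that a neighbor $u$ of $v$ has label $i$ and
$\tau(u)<\tau(v)$. Then $\tau(u)\leq\tau(v)-2^i$, so
$c(u)<\tau(v)-2^{i-1}\leq c(p_A(v))$. This contradicts the choice of $p_A(v)$.
\end{proof}

\begin{lemma}\label{lem:proposal}
Let a threshold labeling of $A$ be given, and let $X\subseteq A$ be a set of nodes
with the same label. In $O(\theta)$ \congest rounds one can compute a set
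$Y\subseteq X$ that dominates $X$ and has width at most $\max\{\wid(A)-1,0\}$.
Executions for different labels can run simultaneously.
\end{lemma}
\alg Initially $Y$ is empty and exactly the nodes of $X$ are \emph{active}. There
are $\theta$ phases. In a phase, the \emph{candidates} of a node $w\in A$ are its
active neighbors $v$ with $\tau(v)>c(w)$. Every $w\in A$ that has a candidate
proposes one of smallest color, whether or not $w$ is active itself. All proposed
nodes join $Y$, and they and their neighbors become inactive.

\begin{proof}
\step{Domination.} Suppose that $v\in X$ is still active at the end. By (T1), it
was a candidate of $w=p_A(v)$ in every phase, so $w$ made $\theta$ proposals. Each
proposed node deactivates itself and its neighbors. Hence these $\theta$ nodes and
$v$ are $\theta+1$ distinct, pairwise non-adjacent neighbors of $w$, which is
impossible. So every node of $X$ is in $Y$ or adjacent to $Y$.

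\step{Width.} Let $u\in Y$ be proposed by $w$. As $c(w)<\tau(u)\leq c(u)$, the
node $w$ is a lower neighbor of $u$ in $A$. Let $x$ be a lower neighbor of $u$ in
$Y$. Adjacent nodes can only join $Y$ in the same phase, so $x$ was active when
$w$ proposed $u$. By (T1) and (T2), $c(x)\geq\tau(x)=\tau(u)>c(w)$. In particular
$x\neq w$. Moreover $x$ is not adjacent to $w$, as it would otherwise have been a
candidate of $w$ with a smaller color than $u$. Thus every independent set of
lower neighbors of $u$ in $Y$ can be extended by $w$ to a larger one in $A$.

\step{Runtime.} A phase takes $O(1)$ rounds. Each message concerns the status or
the proposal of one of the two ends of its edge. A node is active in the execution
for at most one label, so simultaneous executions need $O(1)$ messages per edge
and round.
\end{proof}

The labels can be processed one after another or in parallel. The first option
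decreases the width, and the second one shortens the colors.

\begin{lemma}\label{lem:seq}
Given a threshold labeling of $A$ with $B$ labels, a subset of $A$ that dominates
$A$ and has width at most $\max\{\wid(A)-1,0\}$ can be computed in $O(\theta B)$
\congest rounds.
\end{lemma}
\alg Let $Y_0$ be the set of minima. For $i=1,\dots,B$, let $X_i$ consist of the
nodes with label $i$ that have no neighbor in $Y_0\cup\dots\cup Y_{i-1}$, and
compute $Y_i$ from $X_i$ with Lemma~\ref{lem:proposal}. Return
$Y_0\cup\dots\cup Y_B$.
\begin{proof}
A node with label $i$ is dominated by $Y_0\cup\dots\cup Y_i$. No edge joins two
different sets $Y_i$, so the width of the union is the largest width of a single
$Y_i$.
\end{proof}

\begin{lemma}\label{lem:par}
Let $\theta\geq2$ be fixed, and let the colors on $A$ have $L$ bits. In $O(1)$
\congest rounds one can compute a set $A'\subseteq A$ that $\theta$-dominates $A$,
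together with a proper coloring of $G[A']$ whose colors have
$(\theta-1)\lceil\log_2(L+1)\rceil$ bits.
\end{lemma}
\alg We maintain disjoint \emph{classes} of nodes. Initially the only class is the
set $S$ of Lemma~\ref{lem:first}. In each of $\theta-1$ stages, every class $C$
does the following inside $G[C]$. It computes the threshold labeling of
Lemma~\ref{lem:bits}. For all $i=1,\dots,L$ in parallel, it applies
Lemma~\ref{lem:proposal}, with $C$ in the role of $A$, to its nodes of label $i$
and obtains a set $Y_i$. Then $C$ is replaced by the classes $Y_0,\dots,Y_L$,
where $Y_0$ is the set of minima of $C$. Finally, $A'$ is the union of the
classes. The new color of a node is the sequence of the $\theta-1$ indices of the
classes that it joined.
\begin{proof}
The initial step and each stage increase the domination by at most one. After
stage $j$, every class has width at most $\theta-1-j$ with respect to $c$. So the
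final classes are independent, and they are the color classes of the new coloring.
Different classes use disjoint sets of edges, so a stage takes $O(\theta)=O(1)$
rounds.
\end{proof}

\subsection{\texorpdfstring{\boldmath From $\beta$-Ruling Sets to $2$-Ruling Sets}{From beta-Ruling Sets to 2-Ruling Sets}}\label{sec:two}

Iterating Lemma~\ref{lem:par} produces a ruling set quickly, but with domination
$O(\logstar n)$. For ruling edge sets of graphs, \cite{KMW18} reduces domination
$\beta$ to two in $O(\beta)$ rounds by adding edges. We prove the analogous
statement for claw-free graphs. We use the given ruling set to reorder the nodes,
so that two labels suffice for a threshold labeling.

\begin{lemma}\label{lem:reduce}
Given a $\beta$-ruling set $R$ of a claw-free graph, a $2$-ruling set can be
computed deterministically in $O(\beta)$ \congest rounds.
\end{lemma}
\alg Each node $v$ learns its distance $d(v)$ to $R$ and takes the color
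$c(v)=q\cdot d(v)+\mathrm{ID}(v)$. Compute $A=\{p_V(w)\mid w\in V\}$. Each
$v\in A$ with $d(v)\geq1$ sets $\tau(v)=q\cdot d(v)$ and
$\lambda(v)=1+(d(v)\bmod 2)$. Apply Lemma~\ref{lem:seq} to $A$ and return its
output.
\begin{proof}
\step{$(\lambda,\tau)$ is a threshold labeling of $A$.} Let $v\in A$. The node
$p_V(v)$ lies in $A$, so $p_A(v)=p_V(v)$. If $d(v)=0$, then $v$ is a minimum
because $R$ is independent. If $d(v)\geq1$, then $p_V(v)$ is at distance $d(v)-1$
from $R$. So $v$ is not a minimum, and (T1) holds. The distances of adjacent nodes
to $R$ differ by at most one. If they have the same parity they are equal, which
gives (T2).

\step{Independence and domination.} By Lemma~\ref{lem:first} with $\theta=2$, the
set $A$ dominates $V$ and has width at most one. By Lemma~\ref{lem:seq}, the
output dominates $A$ and has width zero.

\step{Runtime.} Computing the distances takes $O(\beta)$ rounds. The colors have
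$O(\log n)$ bits, and all other steps take $O(1)$ rounds.
\end{proof}

\thmClaw*
\begin{proof}
Start with $A=V$, colored by the IDs, and apply Lemma~\ref{lem:par} repeatedly
with $\theta=2$. Each application turns $L$-bit colors into
$\lceil\log_2(L+1)\rceil$-bit colors and increases the domination by at most two.
After $O(\logstar n)$ applications the colors have at most two bits. Going through
the four color classes greedily yields an MIS of the subgraph induced by the
remaining nodes. This is an $O(\logstar n)$-ruling set of $G$, and
Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Larger Neighborhood Independence}\label{sec:theta}

\thmTheta*
\begin{proof}
For $\theta=1$, Lemma~\ref{lem:first} already gives an MIS, so let $\theta\geq2$.
Suppose that $A$ is properly colored with $L$-bit colors. Apply
Lemma~\ref{lem:first} once. Then apply Lemmas~\ref{lem:bits} and~\ref{lem:seq} to
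the current set $\theta-1$ times. This takes $O(\theta^2L)$ rounds and yields a
set of width zero that $\theta$-dominates $A$. Lemma~\ref{lem:linial} colors $V$
with $L_1=O(\log\Delta)$ bits, which proves the first claim.

For the second claim, first apply Lemma~\ref{lem:par} $k-1$ times. This takes
$O(k)=O(\logstar n)$ rounds and adds $(k-1)\theta$ to the domination. Let $L_j$ be
the number of bits after $j-1$ applications. Choose a constant $a\geq1$ with
$L_1\leq a\log\Delta$ and $\theta(\log_2a+3)\leq a$. If $L_j\leq ay$ for some
$y\geq1$, then
\[
L_{j+1}\leq\theta\big(\log_2(2ay)+1\big)\leq\theta(\log_2a+3)\log y\leq a\log y .
\]
Hence $L_k\leq a\log^{(k)}\Delta$, and we finish as in the first paragraph.
\end{proof}

\section{Ruling Sets of Graphs with a Clique Edge Cover}\label{sec:div}

As in \cite{KMW18}, the cliques of the cover select nodes in $\D$ steps, each of
which costs one hop. In \cite{KMW18}, the remaining conflicts are resolved
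afterwards at the price of four more hops, by processing a coloring digit by digit
\cite{AGLP89,SEW13}. We resolve them during the last five selection steps, where
they cost no additional hop.

Every node $v$ lists its cliques as $C_1(v),\dots,C_{\D}(v)$, in lexicographic
order of their sets of IDs. A shorter list is padded at the end with copies of
$\{v\}$, which count as distinct cliques. In round $i$, each node $u$ tells each
neighbor $v$ whether $v\in C_i(u)$. The common cliques of $u$ and $v$ appear in
the same order in both lists. So after $\D$ rounds both nodes know all pairs
$(i,j)$ with $C_i(u)=C_j(v)$.

\begin{lemma}\label{lem:filter}
Given $A\subseteq V$, an index $i$ and values $\mu\colon A\to\{0,\dots,B-1\}$, one
can compute in $O(B)$ \congest rounds a set $A'\subseteq A$ such that
\begin{itemize}
\item[(a)] $A'$ dominates $A$,
\item[(b)] adjacent nodes of $A'$ have the same value, and
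\item[(c)] $C_i(u)\neq C_i(v)$ for all distinct $u,v\in A'$.
\end{itemize}
\end{lemma}
\alg All nodes of $A$ start active. In phase $b=0,\dots,B-1$, every clique $C$
selects the node of smallest ID among the active nodes $v$ with $\mu(v)=b$ and
$C_i(v)=C$, if there is one. Selected nodes join $A'$, and they and their
neighbors become inactive.
\begin{proof}
The nodes that compete in a clique are pairwise adjacent, so a phase takes $O(1)$
rounds. A node $v$ that is active at the start of phase $\mu(v)$ is selected or
loses to a neighbor, which gives (a). Adjacent nodes of $A'$ were selected in the
same phase, which gives (b). A clique selects at most one node in that phase,
which gives (c).
\end{proof}

\thmDiv*
\alg Let $s=\max\{\D-5,0\}$ and $A_0=V$. For $i=1,\dots,\D$, obtain $A_i$ from
$A_{i-1}$ by Lemma~\ref{lem:filter}, with index $i$ and the following values
$\mu_i$. Return $A_{\D}$.
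\begin{enumerate}
\item For $i\leq s$, the function $\mu_i$ is constant.
\item For distinct $u,v\in A_s$, draw an arc from $v$ to $u$ if $C_i(u)=C_j(v)$
for some $i\leq s$ and some $j$. Color this digraph with Lemma~\ref{lem:linial},
and write the color $\varphi(v)$ with four digits in a base $B=O(\D)$. For
$s<i<\D$, let $\mu_i(v)$ be digit number $i-s$ of $\varphi(v)$.
\item For distinct $u,v\in A_{\D-1}$, draw an arc from $v$ to $u$ if
$C_i(u)=C_j(v)$ for some $s<i<j\leq\D$. Let $\mu_{\D}$ be the coloring of this
second digraph given by Lemma~\ref{lem:linial}.
\end{enumerate}
\begin{proof}
\step{Runtime.} All arcs join neighbors in $G$. By (c), for each node $v$ and each
pair $(i,j)$ there is at most one $u\in A_i$ with $C_i(u)=C_j(v)$. So the first
digraph has out-degree at most $\D^2$, and its $O(\D^4)$ colors do fit into four
digits. The second digraph has out-degree at most $\binom52=10$. Hence at most
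four steps take $O(\D)$ rounds each, the other steps take $O(1)$ rounds each, and
the two colorings take $O(\logstar n)$ rounds.

\step{Domination.} By (a), the set $A_i$ $i$-dominates $V$.

\step{Independence.} Suppose that $u,v\in A_{\D}$ are adjacent. Some clique of the
cover contains both, so without loss of generality $C_i(u)=C_j(v)$ with $i\leq j$.
By (c) we have $i<j$. If $i>s$, then $\mu_{\D}(u)\neq\mu_{\D}(v)$, which
contradicts (b). If $i\leq s$, then $\varphi(u)\neq\varphi(v)$. In this case
$s=\D-5$, so each of the four digits was used in some step. This again contradicts
(b).
\end{proof}

\corHyper*
\begin{proof}
Use the cover with one clique per vertex. On the line graph the claim is
Theorem~\ref{thm:div}. On the incidence graph, every vertex acts for its clique:
it makes the selections of Lemma~\ref{lem:filter} and relays the deactivations. A
vertex selects at most $r$ hyperedges in total. In both digraphs, every
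out-neighbor of a hyperedge $e$ was selected by a vertex of $e$. To simulate a
round of Lemma~\ref{lem:linial}, each vertex therefore forwards only the IDs, the
selection steps and the current colors of the surviving hyperedges that it
selected. This takes $O(r)=O(1)$ rounds.
\end{proof}

\section{Lower Bound for Line Graphs of Hypergraphs}\label{sec:lower}

We use round elimination \cite{Bra19,BBH21}. Following its deterministic version
for supported networks \cite{BKK23,BBBO24}, we fix a host of high girth and run
the algorithm on all of its subhypergraphs. The encoding of distances by levels
and pointers, and the binomial growth of the parameters, are familiar from the
lower bounds on trees \cite{BBO22,BBKO22}. Allowing a vertex to mark several edges
goes back to the relaxed matchings of \cite{BBH21}. What is new is the relaxation
in Definition~\ref{def:scheme}, in which $j$ marks on a hyperedge justify a
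pointer of level $j$. The proof does not rely on any of the cited results.

Fix $\beta\geq1$ and let $r=\beta+1$. Unless stated otherwise, distances and girth
refer to the vertex--hyperedge incidence graph. The host comes from the standard
greedy construction.

\begin{lemma}\label{lem:host}
For all integers $d\geq2$ and $t\geq1$ there is an $r$-uniform hypergraph
$H=(U,F)$ with maximum degree at most $d$, girth greater than $4t$, and
$0<d|U|/(2r)\leq|F|\leq(rd)^{2t+1}$.
\end{lemma}
\begin{proof}
Start with $|U|=2r(rd)^{2t}$ isolated vertices. As long as there are $r$ vertices
of degree less than $d$ with pairwise distance at least $4t$, add them as a
hyperedge. Every new cycle has length at least $4t+2$. When the process stops, all
vertices of degree less than $d$ lie within distance $4t-2$ of a set of fewer than
$r$ vertices. A ball of this radius contains at most
$\sum_{i<2t}(rd)^i\leq(rd)^{2t}$ vertices. So at least half of the vertices have
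degree $d$, and $d|U|/(2r)\leq|F|\leq d|U|/r\leq(rd)^{2t+1}$.
\end{proof}

Fix such a host. An \emph{input} is a vector $x\in\{0,1\}^F$, and a hyperedge $e$
is \emph{present} if $x_e=1$. For $v\in U$, let $\Gamma_s(v)$ be the set of
hyperedges within distance $2s-1$ of $v$ in $H$. In particular,
$\Gamma_0(v)=\emptyset$.

\begin{definition}[Marking Scheme]\label{def:scheme}
A \emph{marking scheme} with \emph{radius} $s$ and \emph{budgets}
$k_0,\dots,k_\beta$ assigns the following to every $v\in U$, as a function of the
input bits on $\Gamma_s(v)$:
\begin{itemize}
\item a \emph{level} $\ell(v)\in\{0,\dots,\beta\}$;
\item if $\ell(v)\geq1$, a \emph{pointer} to a hyperedge that contains $v$;
\item for $0\leq j\leq\beta$, a set $M_j(v)$ of at most $k_j$ hyperedges of $H$
that contain $v$. These need not be present.
\end{itemize}
For every input, two conditions must hold.
\begin{itemize}
\item[(M1)] Every present hyperedge $e$ has a vertex $u$ with $\ell(u)>0$ or
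$e\in M_0(u)$.
\item[(M2)] If $v$ has level $j\geq1$ and points to $e$, then $e$ is present.
Moreover, some $u\in e$ has $\ell(u)>j$, or at least $j$ vertices
$u\in e\setminus\{v\}$ have $e\in M_j(u)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:zero}
Every marking scheme of radius zero has $k_0\geq d/(2r)$.
\end{lemma}
\begin{proof}
The outputs do not depend on the input. By (M2) for the all-zero input, all levels
are zero. By (M1) for the all-one input, the sets $M_0(u)$ cover $F$. Hence
$k_0|U|\geq|F|$.
\end{proof}

\begin{lemma}\label{lem:speedup}
Let $1\leq s\leq t$. If there is a marking scheme with radius $s$ and budgets
$k_0,\dots,k_\beta$, then there is one with radius $s-1$ and budgets
$k'_i=\sum_{j=i}^{\beta}k_j$.
\end{lemma}
\begin{proof}
For $v\in e$, let $Z(v,e)$ be the set of hyperedges at distance exactly $2s-1$
from $v$ whose shortest path from $v$ starts with $e$. Let $K(e)$ be the set of
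hyperedges within distance $2s-2$ of $e$, so that $e\in K(e)$. Since the girth
exceeds $4s$, every path of length at most $2s$ is the unique shortest path
between its ends. This has two consequences.
\begin{itemize}
\item[(G1)] $\Gamma_s(v)$ is the disjoint union of $\Gamma_{s-1}(v)$ and the sets
$Z(v,e)$ with $e\ni v$.
\item[(G2)] For each $v\in e$ we have $\Gamma_{s-1}(v)\cup Z(v,e)=K(e)$. The set
$\Gamma_s(v)\setminus K(e)$ consists of the hyperedges at distance $2s$ from $e$
that are reached through $v$. For different $v\in e$ these sets are disjoint.
\end{itemize}

\step{The new scheme.} Fix $v$ and the bits on $\Gamma_{s-1}(v)$. A \emph{branch}
of $v$ at $e$ is an assignment of bits to $Z(v,e)$. A \emph{completion} of this
branch chooses a branch of $v$ at every other hyperedge that contains $v$. By
(G1), a branch and a completion together determine the old output of $v$.

The \emph{demand} of a branch at $e$ is the largest level of $v$ over all
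completions in which $v$ points to $e$. It is zero if there is no such completion.
A branch at $e$ is \emph{$j$-reliable} if its demand is at most $j$ and every
completion gives $\ell(v)>j$ or $e\in M_j(v)$. Let $S_j(v)$ be the set of
hyperedges at which $v$ has a $j$-reliable branch. Define
\[
\ell'(v)=\max_{e\ni v}\ \min_{\text{branches $z$ at $e$}}\operatorname{demand}(z),
\qquad
M'_i(v)=\bigcup_{j=\max\{i,\ell'(v)\}}^{\beta}S_j(v),
\]
where an empty maximum is zero. If $\ell'(v)\geq1$, then $v$ points to the first
hyperedge, in a fixed order, that attains the maximum. All of this depends only on
the bits on $\Gamma_{s-1}(v)$. Two facts follow directly from the definitions.
\begin{itemize}
\item[(F1)] If $\ell'(v)\leq j$, then $v$ has a branch of demand at most $j$ at
every $e\ni v$.
\item[(F2)] If a branch of demand at most $j$ is chosen at every $e\ni v$, then
$\ell(v)\leq j$. Otherwise the branch at the target of the pointer would have
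demand greater than $j$.
\end{itemize}

\step{Budgets.} Let $j\geq\ell'(v)$. Choose a $j$-reliable branch at every
$e\in S_j(v)$. By (F1) we can choose a branch of demand at most $j$ at every other
$e\ni v$. By (F2), the resulting old output has $\ell(v)\leq j$. Reliability now
gives $S_j(v)\subseteq M_j(v)$ for this output. Hence $|S_j(v)|\leq k_j$, and so
$|M'_i(v)|\leq k'_i$.

\step{A claim about present hyperedges.} Fix an input $x$ and a present hyperedge
$e$. For $u\in e$, let $z_u$ be the branch of $u$ at $e$ given by $x$, and let
$D_u$ be its demand. Let $j=\max_{u\in e}D_u$, and assume that $\ell'(u)\leq j$
for all $u\in e$. We claim:
\begin{itemize}
\item[(i)] If $j=0$, then some $u\in e$ has $e\in S_0(u)$.
\item[(ii)] If $j\geq1$ and $v\in e$ has $D_v=j$, then at least $j$ vertices
$u\in e\setminus\{v\}$ have $e\in S_j(u)$.
\end{itemize}
To see this, we choose a completion of $z_u$ for each $u\in e$. In case (ii), for
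$u=v$, choose one in which $v$ has level $j$ and points to $e$. For every other
vertex $u$, proceed as follows. If $z_u$ is not $j$-reliable, then, as
$D_u\leq j$, some completion gives $\ell(u)\leq j$ and $e\notin M_j(u)$, and we
choose it. If $z_u$ is $j$-reliable, choose a completion with $\ell(u)\leq j$,
which exists by (F1) and (F2).

By (G2), there is a single input $x^*$ that agrees with $x$ on $K(e)$ and with all
the chosen completions. Under $x^*$, the hyperedge $e$ is present and none of its
vertices has old level greater than $j$. In case (i), (M1) provides a vertex
$u\in e$ with $e\in M_0(u)$. In case (ii), (M2) provides $j$ vertices
$u\in e\setminus\{v\}$ with $e\in M_j(u)$. By the choice of the completions, $z_u$
is $j$-reliable for each of these vertices. This proves the claim.

\step{The new scheme satisfies (M1).} Let $e$ be present, and define $j$ as above.
If some vertex of $e$ has a positive new level, we are done. Otherwise the claim
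applies, and some $u\in e$ has $e\in S_j(u)\subseteq M'_0(u)$.

\step{The new scheme satisfies (M2).} Let $v$ have new level $i\geq1$ and point to
$e$. Every branch of $v$ at $e$ has demand at least $i$. So the old pointer of $v$
goes to $e$ under some input that agrees with $x$ on $K(e)$, and $e$ is present.
With the notation above, $j\geq D_v\geq i$. If some $u\in e$ has $\ell'(u)>i$, we
are done. Otherwise the claim applies, and $S_j(u)\subseteq M'_i(u)$ for all
$u\in e$. If $j=i$, then $D_v=j$, and (ii) gives $i$ vertices $u\neq v$ with
$e\in M'_i(u)$. If $j>i$, apply (ii) to any vertex of demand $j$. This gives $j$
vertices $u$ with $e\in M'_i(u)$, and at least $j-1\geq i$ of them differ from
$v$.
\end{proof}

\thmLower*
\begin{proof}
The bounds are asymptotic, so we may assume that the respective minimum exceeds a
large constant depending on $\beta$. Consider a deterministic algorithm that runs
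in $T$ rounds for the parameters $n$ and $\Delta$. Let $d=\lfloor\Delta/r\rfloor$
and $t=T+\beta+1$. If $\Delta^{2t+1}>n$, then $T=\Omega(\log_\Delta n)$. Otherwise
the host of Lemma~\ref{lem:host} has at most $n$ hyperedges, and its line graph
has maximum degree at most $\Delta$. We show that $T=\Omega(\Delta^{1/\beta})$ in
this case.

\step{From ruling sets to a marking scheme.} Fix IDs for the hyperedges and the
vertices of $H$, and order the neighbors of each node by ID. For an input $x$, run
the algorithm on the line graph of the present hyperedges, padded to $n$ nodes
with isolated hyperedges on new vertices. Let $R$ be the set of selected
hyperedges of $H$. Whether $e\in R$ depends only on the bits within distance $T+1$
of $e$ in the line graph of $H$. The extra hop accounts for the given cover.

For $v\in U$, let $\delta(v)$ be the smallest distance to $R$, in the line graph
of the present hyperedges, of a present hyperedge that contains $v$. If there is
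no such hyperedge, let $\delta(v)=\infty$. Put $\ell(v)=\max\{\beta-\delta(v),0\}$.
If $\ell(v)\geq1$, let $v$ point to the first hyperedge that attains $\delta(v)$.
For every $j$, let $M_j(v)=\{e\in R\mid v\in e\}$. This set has at most one
element because $R$ is independent. The output of $v$ depends only on bits within
line graph distance $(\beta-1)+(T+1)=t-1$ of a hyperedge that contains $v$, that
is, on the bits on $\Gamma_t(v)$.

A present hyperedge at distance $a$ from $R$ has a vertex $u$ with
$\delta(u)\leq\max\{a-1,0\}$. As $a\leq\beta$, this gives (M1). It also gives (M2)
for levels $1\leq j<\beta$, where the pointer goes to a hyperedge at distance
$\beta-j\geq1$ from $R$. A vertex of level $\beta$ points to a hyperedge $e\in R$,
and all of the other $r-1=\beta$ vertices $u\in e$ have $e\in M_\beta(u)$. This is
the step that needs $r>\beta$. We have obtained a marking scheme of radius $t$ in
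which all budgets equal one.

\step{Eliminating the radius.} By induction, $m$ applications of
Lemma~\ref{lem:speedup} give the budgets $k_j=\binom{m+\beta-j}{\beta-j}$. For
$m=t$, Lemma~\ref{lem:zero} yields
\[
(t+1)^\beta\geq\binom{t+\beta}{\beta}\geq\frac{d}{2r},
\]
and therefore $T=\Omega(\Delta^{1/\beta})$.

\step{Randomized algorithms.} We use a union bound as in \cite{CKP19}. If
$\Delta^{2t+1}\geq\log_2n$, then $T=\Omega(\log_\Delta\log n)$. Otherwise there
are $2^{|F|}<n$ inputs. Attach a random string to each hyperedge of $H$ and use it
for all inputs. For each input, $R$ fails to be a $\beta$-ruling set of the
present hyperedges with probability at most $1/n$. So some choice of the strings
works for all inputs. With this choice fixed, the argument above gives
$T=\Omega(\Delta^{1/\beta})$.

\smallskip
The bounds in terms of $n$ follow with $\Delta=\lceil(\log n)^\beta\rceil$ and
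$\Delta=\lceil(\log\log n)^\beta\rceil$, respectively.
\end{proof}

\end{document}
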